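# Smallest Finite-Sample Valid Rank Confidence Sets for Quantiles of Many Unknown Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Institutions are often ranked by a quantile of an unknown distribution, from few observations each. Chandra and Xie (2025) gave a finite-sample, distribution-free confidence set for such a ranking. When the sample size $n$ per population is fixed and the number $K$ of populations is large, their set contains all $K!$ rankings before Monte Carlo refinement. We determine how much smaller a distribution-free set can be, evaluating size for i.i.d. populations with $n$ fixed and $K\to\infty$. The best exponential rate for the fraction of rankings retained is the least mutual information between quantile and sample that is consistent with the law of the data. A single repro samples set attains this rate for every such law. We obtain finer results when the populations happen to be normal, with a known common variance and with means drawn from a density satisfying mild conditions. For $n\ge4$, the log-size of an explicit distribution-free set exceeds the normal-model benchmark by at most $O_P(\sqrt K)$, and this order cannot be improved. For $n\le3$, every distribution-free set exceeds the benchmark by at least a constant times $K/\log^4K$, with limiting probability at least the confidence level.

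**Key words:** Rank confidence set; Distribution-free inference; Repro samples; Lower bound; Stein's method.

## 1 Introduction

A league table may have thousands of rows and only a handful of measurements behind each row. The characteristic of interest is often a median or an upper quantile, and there may be no reason to trust a parametric model for it. One then wants a set of rankings that contains the true ranking with prescribed probability, whatever the distributions are.

Chandra and Xie (2025, Section 3.1) construct such a set by the repro samples method of Xie and Wang (2022). Their nuclear mapping, the statistic whose distribution is controlled, counts the observations below each population's quantile. They also study how many rankings their procedures retain. This paper asks how far that number can be reduced without losing distribution-free coverage.

### 1.1 Challenges in Distribution-Free Rank Inference

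Four observations all fall below the 0.99-quantile of a continuous distribution with probability 0.96. Inference must therefore draw on the other populations. Yet nothing is assumed to link them, so any common shape has to be established from the data, and the error in doing so counts against coverage. A further difficulty is that departures from a common shape can cancel when averaged over populations.

### 1.2 Main goal of the paper

We seek lower bounds on the cardinality of every distribution-free rank confidence set, together with sets that attain them. Coverage is required for every $K$ and every collection of distributions. Size is studied as $K\to\infty$ with $n$ fixed.

### 1.3 Existing Approaches

Klein et al. (2020) and Mogstad et al. (2024) derive rank sets from simultaneous intervals for the parameters or their differences. Rising (2021) works with the rankings compatible with such intervals. Al Mohamad et al. (2017) invert likelihood ratio tests of orderings under an assumed normal model, and our set in Section 3.2 resembles theirs in form.

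The closest distribution-free methods for ordering quantiles are those of Pereira et al. (2012) and Chandra and Xie (2025). Both locate each quantile among the order statistics of its own sample. Recent finite-sample work treats sequential leaderboards (Khosravi and Huo, 2026) and the ranks of future outcomes (Lee and Ren, 2026). We know of no earlier result on the optimal cardinality of distribution-free rank sets for quantiles.

A second line of work concerns identification from repeated measurements. Kotlarski (1967) assumes an additive model and identifies its components. Vandermeulen and Scott (2019) show that a finite mixture with linearly independent components is determined, among finite mixtures, by groups of four observations, and that three need not suffice. The role of the number four, and the device of matching moments along a segment of distributions, come from their work. Our problem needs quantitative bounds for continuous mixtures and coverage for arbitrary fixed populations.

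We also borrow several tools. Lemma 1 is the converse argument of Verdú and Han (1994), applied to rankings. Lemma 2 uses the method of Stein (1972) in the Fourier form of Tikhomirov (1980); Ebner (2021) tests normality of one sample with a related statistic. The exponential bounds in Theorem 2 follow Catoni (2012) and Fan et al. (2015). Its counting step uses the maximized-likelihood idea of Shtarkov (1987).

### 1.4 Main Contributions

First, Theorem 1 finds the optimal exponential rate for arbitrary i.i.d. populations and gives one valid set that attains it. For continuous populations with no common quantile, this rate is positive as soon as $n\ge2$.

Second, under the normal model (N) below, we find how much the log-size must exceed the benchmark of a statistician who knows that model.

| Procedure | Excess log-size under (N) |
|---|---|
| Any Borel set for the counts of Chandra and Xie, any $n$ | order $K$ |
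| Best distribution-free set, $n\le3$ | between order $K/\log^4K$ and order $K$ |
| Best distribution-free set, $n\ge4$ | order $\sqrt K$ |

Proposition 1 and Theorems 2 and 3 give the precise probability statements. The order $\sqrt K$ cannot be avoided even when the model is known.

### 1.5 Sample Data and Model Setup

Population $k$ has distribution function $F_k$ and supplies $Y_k=(Y_{k1},\dots,Y_{kn})\sim F_k^{\otimes n}$, independently across $k$. Fix $\zeta\in(0,1)$ and $\alpha\in(0,1/2)$, and let
$$\mathcal A=\{(F,t):F(t-)\le\zeta\le F(t)\}.$$
A vector $\theta$ is *compatible* with a permutation $R=(r_1,\dots,r_K)\in S_K$ if $r_i<r_j$ implies $\theta_i\le\theta_j$. A data-dependent set $\Gamma\subseteq S_K$ is *valid* if
$$\mathbb P(R\in\Gamma)\ge1-\alpha$$
whenever all $(F_k,\theta_k)\in\mathcal A$ and $\theta$ is compatible with $R$.

To evaluate size, we draw the pairs $(F_k,\theta_k)$ independently from a law $\Lambda$ on $\mathcal A$. The $Y_k$ are then i.i.d. with law $P_\Lambda=\int F^{\otimes n}d\Lambda$. Let $I(\Lambda)$ be the mutual information between $\theta_1$ and $Y_1$, and define
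$$I^*(P)=\inf\{I(\Lambda'):P_{\Lambda'}=P\}\in[0,\infty].$$

Our case study is the following model, in which $z=\Phi^{-1}(\zeta)$.

**(N)** $F_k=N(\mu_k,1)$ and $\theta_k=\mu_k+z$. The $\mu_k$ are i.i.d. from a law $G$ that has a finite fifth absolute moment and a density bounded away from zero on some interval.

Write $I_n$ for $I(\Lambda)$ under (N). The *excess* of a set is
$$\mathcal E(\Gamma)=\log|\Gamma|-(\log K!-KI_n).$$
Model (N) is used only to evaluate size. Validity never depends on it.

### 1.6 Notations

We write $\phi_m$ for the $N(m,1)$ density, $\phi=\phi_0$, and $\Phi$ for the distribution function of $\phi$. The mean of $Y_k$ is $\bar Y_k$. Discrete entropy, differential entropy and relative entropy are $H$, $h$ and $\mathrm{KL}$. Implied constants may depend on $n,\zeta,\alpha$ and $G$.

## 2 Methodology and Theory for Arbitrary Populations

### 2.1 A Lower Bound for Any Rank Confidence Set

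All our lower bounds use the following lemma. Proofs are in the Appendix.

**Lemma 1.** *Let $(W_k,Y_k)$ be i.i.d., and let $R$ be a function of $(W_1,\dots,W_K)$ that is uniform on $S_K$. Suppose the conditional law of $Y_k$ given $W_k$ has a density with respect to a probability law $P^\circ$, and let $\jmath_k$ be the logarithm of that density at $Y_k$. If $\Gamma$ depends only on the data and $\mathbb P(R\in\Gamma)\ge1-\alpha$, then for all real $x,u$,*
$$\mathbb P\big(|\Gamma|\le K!\,e^{-x-u}\big)\le\alpha+e^{-u}+\mathbb P\Big(\sum_k\jmath_k>x\Big).$$

### 2.2 A Level $1-\alpha$ Set with the Optimal Exponent

**Nuclear mapping:** For a ranking $R$ and proposed distributions $F_1,\dots,F_K$, put
$$T=\max_{j\le K}\sup_{y\in\mathbb R^n}\Big|\frac1K\sum_{k:r_k\le j}\Big(\mathbb I\{Y_k\le y\}-\prod_{i=1}^nF_k(y_i)\Big)\Big|,$$
where $Y_k\le y$ is meant coordinatewise. Writing $Y_{ki}=F_k^{-1}(U_{ki})$ expresses $T$ through uniform noise and the parameters, as the repro samples method requires.

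**Rank confidence set:** Let
$$c_K=\frac nK+\sqrt{\frac{\log\{(2K)^{n+1}/\alpha\}}{2K}}.$$
The set $\Gamma^{\mathrm u}$ consists of all $R$ for which some pairs $(F_k,\theta_k)\in\mathcal A$, with $\theta$ compatible with $R$, satisfy $T\le c_K$.

**Theorem 1.** *The set $\Gamma^{\mathrm u}$ is valid for all $n$ and $K$. Suppose the populations are i.i.d. from any $\Lambda$, and put $P=P_\Lambda$. For fixed $n$ and $K\to\infty$:*

*(a) Almost surely, $\limsup K^{-1}\log(|\Gamma^{\mathrm u}|/K!)\le-I^*(P)$.*

*(b) For every sequence of valid sets and every $J>I^*(P)$,*
$$\limsup\mathbb P\big(|\Gamma|\le K!\,e^{-KJ}\big)\le\alpha.$$

**Corollary 1.** *If $n=1$, then $I^*(P)=0$. Suppose instead that $n\ge2$, that $F$ is $\Lambda$-almost surely continuous, and that no $t_0$ satisfies $F(t_0)=\zeta$ almost surely. Then $I^*(P)>0$.*

**Interpretation:** A valid set must allow for the least informative population model that explains the data. To first order it need allow for nothing more.

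## 3 Case Study: Populations That Happen to Be Normal

### 3.1 Limits of the Binomial Nuclear Mapping

Chandra and Xie use the counts $T_k=\sum_i\mathbb I\{Y_{ki}<\theta_k\}$ and a Borel set $B\subseteq\{0,\dots,n\}^K$ whose $\mathrm{Binomial}(n,\zeta)^{\otimes K}$ probability is at least $1-\alpha$. Their rank set $\Gamma_B$ contains the ranking of every vector with distinct coordinates whose counts lie in $B$.

Their choice of $B$ is a product of intervals, each of probability at least $(1-\alpha)^{1/K}$. Once $\max(\zeta,1-\zeta)^n>1-(1-\alpha)^{1/K}$, it contains $(0,\dots,0)$ or $(n,\dots,n)$. Every ranking is then retained, because all the quantiles can be placed beyond the data in any order. No other choice of $B$ reaches the benchmark either.

**Proposition 1.** *Under (N), for each $n$ there is $c>0$ such that every sequence of such sets $B$ satisfies*
$$\liminf\mathbb P\{\mathcal E(\Gamma_B)>cK\}\ge1-\alpha.$$

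### 3.2 Four or More Observations

**A measure of non-normality:** If $X_1,X_2$ are independent $N(\mu,1)$ variables, then $\mathbb E[(ir-X_1+X_2)e^{irX_1}]=0$ for all real $r$ and $\mu$. Squaring the modulus of this expectation prevents cancellation between populations. Four observations give an unbiased estimate of the square.

Accordingly, with $\Delta_1=y_1-y_2$ and $\Delta_2=y_3-y_4$, define
$$q(y)=\Big(\frac{\Delta_1^2}2-1\Big)\Big(\frac{\Delta_2^2}2-1\Big)+\int_0^K\frac{\operatorname{Re}\{(ir-\Delta_1)(-ir-\Delta_2)e^{ir(y_1-y_3)}\}}{(1+r)^{11/4}}\,dr+\frac1{K^2}.$$
The exponent $11/4$ is small enough for the next lemma, and large enough for $q$ to have bounded variance under normality.

**Lemma 2.** *Let $F$ have mean $\mu$ and finite variance $\sigma^2$, and put $d=\sup_x|F(x)-\Phi(x-\mu)|$. Then*
$$\mathbb E_Fq\ge(\sigma^2-1)^2+d^2/46.$$
*If $F=N(\mu,1)$, then $\mathbb E_Fq=K^{-2}$, and $\mathbb E_Fq^2$ is bounded uniformly in $K$ and $\mu$.*

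**Removing the moment condition:** Put $\lambda=\log(eK)$, $\gamma=\phi(|z|+1)$ and $A=460n\gamma^{-3}$. Define
$$
\begin{aligned}
\ell(x)&=\min(nx^2/2,\lambda^2),\\
\kappa_0(y)&=\{\Delta_1^2/4+Aq(y)\}\,\mathbb I\{|\Delta_1|\le2\lambda,\ |\Delta_2|\le2\lambda\},\\
N&=A\lambda^2+n(\lambda^2+2\|\kappa_0\|_\infty),\\
\kappa(y)&=\kappa_0(y)+2N\,\mathbb I\{|\Delta_1|>\lambda\}.
\end{aligned}
$$

**Lemma 3.** *Let $n\ge4$. For every $(F,t)\in\mathcal A$ and $Y\sim F^{\otimes n}$,*
$$\mathbb E_F\,\ell(\bar Y+z-t)\le\mathbb E_F\,\kappa(Y).$$

Thus the mean of an observable statistic bounds the risk of the normal-theory quantile estimate under every distribution.

**Algorithm 1** (Rank confidence set $\Gamma^{\mathrm c}$).

1. Set $a=(\sqrt K+2\|\kappa\|_\infty)^{-1}$ and $\rho(x)=a^{-1}\log\{1+a\ell(x)\}$.
2. Compute $\hat c=\sum_k\{\kappa(Y_k)+a\kappa(Y_k)^2\}+2a^{-1}\log(2/\alpha)$.
3. Retain $R$ if some $v\in\mathbb R^K$ compatible with $R$ satisfies $\sum_k\rho(\bar Y_k-v_k)\le\hat c$.

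**Theorem 2.** *Let $n\ge4$. The set $\Gamma^{\mathrm c}$ is valid for every $K$. Under (N), for every $\beta>0$ there is $C$ such that, for all $K$,*
$$\mathbb P\{\mathcal E(\Gamma^{\mathrm c})\le C\sqrt K\}\ge1-\beta.$$

**Example 3.1:** If $G=N(0,1)$ and $n=4$, then $I_n=\frac12\log5$. The set $\Gamma^{\mathrm c}$ retains at most a fraction $5^{-K/2}e^{O_P(\sqrt K)}$ of all rankings. This holds for each fixed quantile level, including $\zeta=0.99$, and the algorithm does not use $G$.

### 3.3 Lower Bounds and the Jump at Four Observations

**Theorem 3.** *Assume (N).*

*(a) For every $n$ there is $\omega>0$ with the following property. If $\Gamma$ has coverage at least $1-\alpha$ under (N), then for every real $x$,*
$$\limsup\mathbb P\{\mathcal E(\Gamma)\le x\sqrt K\}\le\alpha+\Phi(x/\omega).$$
*Here $\Gamma$ may depend on $G$ and need not be valid outside (N).*

*(b) If $n\le3$, there is $c>0$ such that every sequence of valid sets satisfies*
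$$\liminf\mathbb P\{\mathcal E(\Gamma)>cK/\log^4K\}\ge1-\alpha.$$
*If $\zeta\ne1/2$, then $\log^4K$ can be replaced by $\log^2K$. Validity is needed only for populations with densities and with unique, distinct quantiles.*

**Interpretation:** Since $\alpha<1/2$, part (a) shows that $\sqrt K$ in Theorem 2 cannot be replaced by a smaller order. It also applies to the Monte Carlo refinement of Chandra and Xie. That refinement retains at most one ranking per draw, so keeping nominal coverage requires at least $K!\,e^{-KI_n-O(\sqrt K)}$ draws.

The loss in part (b) comes from the distribution-free requirement. If normality is assumed, one can run Algorithm 1 with $a=K^{-1/2}$ and with $\hat c$ equal to half the $(1-\alpha)$-quantile of $\chi^2_K$. Coverage holds because $\rho(x)\le nx^2/2$. The size argument for Theorem 2 then bounds the excess by $O_P(\sqrt K)$ for every $n\ge1$.

## 4 Conclusion

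With two observations per population, the distribution-free set of Chandra and Xie can already be reduced by a factor exponential in $K$, under the conditions of Corollary 1. Theorem 1 gives the best possible exponent. Under (N), the optimal excess falls from $K^{1-o(1)}$ to order $\sqrt K$ when the sample size rises from three to four.

We have not determined the factor $K^{-o(1)}$ for $n=2,3$. Theorem 1 gives no rate of convergence, and the size bound in Theorem 2 requires the working variance to be correct. The constants in Algorithm 1 are large, so it establishes what is attainable and is not proposed for moderate $K$.

## 5 Appendix: Proofs

### Proof of Lemma 1

Consider the law under which the $Y_k$ are i.i.d. from $P^\circ$ and independent of the $W_k$. Under it, $R$ is uniform and independent of $\Gamma$. Hence the event $E=\{R\in\Gamma,\ |\Gamma|\le K!e^{-x-u}\}$ has probability at most $e^{-x-u}$.

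The actual law has density $\exp(\sum\jmath_k)$ with respect to this one, so $\mathbb P(E,\ \sum\jmath_k\le x)\le e^{-u}$. Add the probabilities of $\{R\notin\Gamma\}$ and $\{\sum\jmath_k>x\}$. ∎

### Proof of Theorem 1

The set $\Gamma^{\mathrm u}$ is unchanged when an increasing homeomorphism of $\mathbb R$ is applied to the data. It therefore depends only on the weak ordering of the pooled observations, and is measurable.

**Validity.** Let $\bar F=K^{-1}\sum F_k$ and $x_j=\inf\{x:\bar F(x)\ge j/K\}$ for $0<j<K$. Put $x_0=-\infty$ and $x_K=\infty$. Each half-line $(-\infty,y]$ lies between some $(-\infty,x_j]$ and $(-\infty,x_{j+1})$, whose $\bar F$-masses differ by at most $1/K$.

Each orthant therefore lies between two of at most $(2K)^n$ product sets, whose average $F_k^{\otimes n}$-masses differ by at most $n/K$. At the true parameters, Hoeffding's inequality and a union bound over these sets and over $j$ give
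$$\mathbb P(T>n/K+\varepsilon)\le(2K)^{n+1}e^{-2K\varepsilon^2}.$$
Thus $\mathbb P(T>c_K)\le\alpha$.

**Part (b).** Choose $\Lambda'$ with $P_{\Lambda'}=P$ and $I(\Lambda')<J'<J$. Under $\Lambda'$, let $W_k$ consist of $\theta_k$ and an independent uniform tie-breaker, and let $R$ be the resulting ranking. Validity gives $\mathbb P(R\in\Gamma)\ge1-\alpha$.

Apply Lemma 1 with $P^\circ=P$, $x=KJ'$ and $u=K(J-J')$. The last two terms of the bound tend to zero, the final one by the law of large numbers. The data have the same law under $\Lambda$ and $\Lambda'$, which proves (b).

**Part (a).** Fix a data sequence whose empirical law converges weakly to $P$, as almost every sequence does. Suppose $|\Gamma^{\mathrm u}|\ge K!e^{-KJ}$ along a subsequence. We show that $I^*(P)\le J$.

*Step 1: a common limit.* Put $\nu_R=K^{-1}\sum_k\delta_{(r_k/K,Y_k)}$. These measures, over all $K$ and $R$, form a tight family. The family can therefore be covered by $K$ Prokhorov balls whose radii tend to zero. By the pigeonhole principle and passage to a subsequence, there are sets $\Gamma'_K\subseteq\Gamma^{\mathrm u}$ with $|\Gamma'_K|\ge|\Gamma^{\mathrm u}|/K$ on which $\nu_R$ converges uniformly to a law $\nu$. If $(w,Y)\sim\nu$, then $w$ is uniform on $[0,1]$ and $Y\sim P$.

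*Step 2: the limit has information at most $J$.* Let $R$ be uniform on $\Gamma'_K$ and let $L$ be an independent uniform index. For fixed $m$, put $b_k=\lceil mr_k/K\rceil$. Then
$$\log|\Gamma'_K|\le\sum_kH(b_k)+m\log(\lceil K/m\rceil!)=KH(b_L\mid L)+\log K!-K\log m+o(K).$$
Hence $I(b_L;Y_L)\le I(b_L;L)\le J+o(1)$. The law of $(r_L/K,Y_L)$ converges to $\nu$. Lower semicontinuity of mutual information gives $I(\lceil mw\rceil;Y)\le J$. Letting $m$ increase through powers of two gives $I(w;Y)\le J$.

*Step 3: the limit comes from a population model.* Choose $R\in\Gamma'_K$ and pairs $(F_k,\theta_k)$ that witness its membership. Let $\xi_K$ be the empirical law of $(r_k/K,F_k,\theta_k)$.

Since $T\le c_K\to0$, the averages $K^{-1}\sum F_k$ converge weakly. By Markov's inequality, the empirical laws of the $F_k$ are tight in the weak topology. So are those of the $\theta_k$, because $\theta_k>M$ forces $1-F_k(M)\ge1-\zeta$, and $\theta_k<-M$ forces $F_k(-M)\ge\zeta$.

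Let $(w,F,t)$ follow a subsequential limit of $\xi_K$. The set $\mathcal A$ is closed, so $(F,t)\in\mathcal A$ almost surely. The support of $(w,t)$ is monotone and $w$ is atomless, so $t$ is almost surely a function of $w$.

Now draw $Y\sim F^{\otimes n}$. When this is done under $\xi_K$, the distribution function of $(w,Y)$ is within $c_K$ of that of $\nu_R$. The map $F\mapsto F^{\otimes n}$ is weakly continuous, so in the limit $(w,Y)\sim\nu$. Therefore
$$I^*(P)\le I(t;Y)\le I(w;Y)\le J.\qquad∎$$

### Proof of Corollary 1

For $n=1$, take $F=P$ and a constant quantile.

For $n\ge2$, the tightness argument in Step 3 shows that $\{\Lambda':P_{\Lambda'}=P\}$ is compact. By lower semicontinuity, the infimum defining $I^*(P)$ is attained. If it is zero, the quantile is independent of $Y$ under a minimizer. Conditioning on the quantile gives a model with data law $P$ and a constant quantile $t_0$.

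The marginals of $P$ are atomless, so $F(t_0)=\zeta$ almost surely in that model. But $\mathbb E\{F(t_0)-\zeta\}^2$ is determined by $P$ when $n\ge2$. It therefore vanishes under $\Lambda$ too, contrary to assumption. ∎

### Proof of Proposition 1

Let $G_z$ be the law of $\theta_k$. The observations $Y_k$ divide the line into $n+1$ cells. Draw $t_k$ from $G_z$ conditioned on the cell that contains $\theta_k$, independently across $k$. The counts at $t$ equal those at $\theta$. Hence $\Gamma_B$ contains the ranking of $t$ with probability at least $1-\alpha$.

Given $Y_k$, the density of $\theta_k$ with respect to $G_z$ is proportional to $\exp\{-n(\bar Y_k+z-\theta)^2/2\}$. It is nonconstant on every cell of positive mass, and the density of $t_k$ is its average over each cell. Strict Jensen's inequality gives
$$I(t_k;Y_k)\le\mathbb E\,\mathrm{KL}(P_{t_k\mid Y_k}\|G_z)<\mathbb E\,\mathrm{KL}(P_{\theta_k\mid Y_k}\|G_z)=I_n<\infty.$$
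Apply Lemma 1 with $W_k=t_k$, as in Theorem 1(b). Any positive $c<I_n-I(t_k;Y_k)$ works. ∎

### Proof of Lemma 2

The function $q$ is invariant under a common shift, so assume $\mu=0$. Let $\varphi$ be the characteristic function of $F$, and let $X_1,X_2$ be independent draws from $F$. Then
$$D(r):=\mathbb E[(ir-X_1+X_2)e^{irX_1}]=i\{\varphi'(r)+r\varphi(r)\}.$$
Independence of the two pairs of observations gives
$$\mathbb E_Fq=(\sigma^2-1)^2+S+K^{-2},\qquad S=\int_0^K|D(r)|^2(1+r)^{-11/4}dr.$$
Solving the differential equation for $\varphi$ gives, for $s\ge0$,
$$|\varphi(s)-e^{-s^2/2}|\le\int_0^se^{(r^2-s^2)/2}|D(r)|\,dr.$$

Esseen's smoothing inequality (Feller, 1971, Section XVI.3) states that
$$d\le\frac1\pi\int_{-K}^K\frac{|\varphi(s)-e^{-s^2/2}|}{|s|}\,ds+\frac{24}{\pi\sqrt{2\pi}\,K}.$$
Consequently
$$d\le\frac2\pi\int_0^K|D(r)|w(r)\,dr+\frac4K,\qquad w(r)=\int_r^\infty e^{(r^2-s^2)/2}\,\frac{ds}s.$$
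Using $1/s\le s/r^2$ gives $w(r)\le r^{-2}$. Splitting the integral at $1$ then gives $w(r)\le1+\log(1/r)$ for $r\le1$. Thus $\int_0^\infty w^2(1+r)^{11/4}dr\le8\cdot5+8\cdot4=72$. Two applications of Cauchy–Schwarz yield
$$d^2\le(288/\pi^2+16)(S+K^{-2})\le46(S+K^{-2}).$$

If $F=N(0,1)$, then $D\equiv0$ and $\mathbb E_Fq=K^{-2}$. For the second moment, expand
$$(ir-\Delta_1)(-ir-\Delta_2)=r^2+ir(\Delta_1-\Delta_2)+\Delta_1\Delta_2.$$
The last two terms contribute at most $C(|\Delta_1|+|\Delta_2|+|\Delta_1\Delta_2|)$ to $|q|$. The first contributes the cosine transform of $r^2(1+r)^{-11/4}\mathbb I\{0\le r\le K\}$, evaluated at $y_1-y_3$. By Plancherel's theorem this transform is bounded in $L^2(\mathbb R)$ uniformly in $K$. Since $y_1-y_3$ has a bounded density, $\mathbb E_Fq^2=O(1)$. ∎

### Proof of Lemma 3

Let $m$ be the smallest median of $F$. Let $\tilde F$ be $F$ conditioned on $[m-\lambda,m+\lambda]$, and let $\tau<1$ be the mass removed. If the first observation lies outside this interval and the second lies at or on the opposite side of $m$, then $|\Delta_1|>\lambda$. Hence
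$$\tau\le2\,\mathbb P_F(|\Delta_1|>\lambda).\tag{1}$$

Let $\mu,\sigma^2,d$ refer to $\tilde F$, and put $Q=\mathbb E_{\tilde F}q$ and $b=t-\mu-z$. We claim that
$$\min(nb^2/2,\lambda^2)\le AQ+A\lambda^2\tau.\tag{2}$$
This is immediate if $\tau\ge\gamma/2$, so suppose $\tau<\gamma/2$.

Since $t$ is a $\zeta$-quantile of $F$,
$$\gamma\min(|b|,1)\le|\Phi(z+b)-\zeta|\le d+\tau.$$
Also $\gamma\le\min(\zeta,1-\zeta)$, so $\tilde F$ gives mass at least $\gamma/2$ to each of $(-\infty,t]$ and $[t,\infty)$. Chebyshev's inequality gives $(t-\mu)^2\le2\sigma^2/\gamma$, and likewise $z^2\le1/\gamma$. Therefore
$$b^2\le(4\sigma^2+2)/\gamma\le\{10+(\sigma^2-1)^2\}/\gamma.$$
Considering $|b|\le1$ and $|b|>1$ separately, and then using Lemma 2, we get
$$b^2\le\frac{10\min(b^2,1)+(\sigma^2-1)^2}{\gamma}\le\frac{20d^2+20\tau^2+(\sigma^2-1)^2}{\gamma^3}\le\frac{920(Q+\tau)}{\gamma^3}.$$
This proves (2).

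Under $\tilde F$ the indicator in $\kappa_0$ equals one, so $\mathbb E_{\tilde F}\kappa_0=\sigma^2/2+AQ$. Moreover,
$$\mathbb E_{\tilde F}\,\ell(\bar Y+z-t)\le\sigma^2/2+\min(nb^2/2,\lambda^2).$$
By (2), the function $\ell(\bar y+z-t)-\kappa_0(y)$ has mean at most $A\lambda^2\tau$ under $\tilde F^{\otimes n}$. Its oscillation is at most $\lambda^2+2\|\kappa_0\|_\infty$, and the total variation distance between $F^{\otimes n}$ and $\tilde F^{\otimes n}$ is at most $n\tau$. Its mean under $F^{\otimes n}$ is therefore at most $N\tau$. Now use (1). ∎

### Proof of Theorem 2

**Validity.** Write $\ell_k=\ell(\bar Y_k+z-\theta_k)$ and $\kappa_k=\kappa(Y_k)$. We have
$$\mathbb Ee^{a\rho(\bar Y_k+z-\theta_k)}=1+a\mathbb E\ell_k\le e^{a\mathbb E\ell_k}.$$
Since $|a\kappa_k|\le1/2$, and $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, we also have
$$\mathbb Ee^{-a\kappa_k-a^2\kappa_k^2}\le e^{-a\mathbb E\kappa_k}.$$
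By independence and Markov's inequality, each of the following fails with probability at most $\alpha/2$:
$$
\begin{aligned}
\sum_k\rho(\bar Y_k+z-\theta_k)&\le\sum_k\mathbb E\ell_k+a^{-1}\log(2/\alpha),\\
\sum_k\mathbb E\kappa_k&\le\sum_k(\kappa_k+a\kappa_k^2)+a^{-1}\log(2/\alpha).
\end{aligned}
$$
When both hold, Lemma 3 shows that $v_k=\theta_k-z$ satisfies Step 3 of Algorithm 1.

**The threshold under (N).** Direct integration gives $\|\kappa\|_\infty=O(K^{1/4}+\lambda^4)$, so $a\sim K^{-1/2}$. Also $\mathbb P(|\Delta_1|>\lambda)\le e^{-\lambda^2/4}$, which decays faster than every power of $K$. Lemma 2 and Cauchy–Schwarz now give $\mathbb E\kappa_k=\frac12+O(K^{-2})$ and $\mathbb E\kappa_k^2=O(1)$. Hence
$$\hat c=K/2+O_P(\sqrt K).\tag{3}$$

**Rounding.** Put $M=K^{1/5}$ and $\varepsilon=K^{-1/4}$. The fifth moment condition gives $\max_k|\bar Y_k|\le M$ with probability tending to one. Work on this event.

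Let $v$ witness $R\in\Gamma^{\mathrm c}$. Clipping its coordinates to $[-M,M]$ preserves compatibility and does not increase the loss. Next replace each $v_k$ by $\varepsilon\lfloor v_k/\varepsilon+V\rfloor$, using a single uniform variable $V$ on $[0,1]$. This also preserves compatibility. Each rounding error has mean zero and variance at most $\varepsilon^2/4$.

The function $\rho$ is the minimum of a constant and a function with second derivative at most $n$, so $\rho(x)-nx^2/2$ is concave. Rounding therefore increases the expected total loss by at most $nK\varepsilon^2/8$.

Let $\mathcal G$ be the set of nondecreasing sequences of length $K$ in $\varepsilon\mathbb Z\cap[-M-1,M+1]$. We have shown that some $g\in\mathcal G$ satisfies $\sum_k\rho(\bar Y_k-g_{r_k})\le\hat c+n\sqrt K$. Note that $\log|\mathcal G|=O(K^{9/20}\log K)$.

**Counting.** It follows that $|\Gamma^{\mathrm c}|\le e^{\hat c+n\sqrt K}\,\Xi$, where
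$$\Xi=\sum_{R\in S_K}\sum_{g\in\mathcal G}\prod_ke^{-\rho(\bar Y_k-g_{r_k})}\,\mathbb I\{|\bar Y_k|\le M\}.$$
For large $K$ and every real $v$,
$$\int_{-M}^Me^{-\rho(y-v)}dy\le\int(1+anx^2/2)^{-1/a}dx+2Me^{-\lambda^2/2}=\sqrt{2\pi/n}\,\{1+O(a)\}.$$
The last step uses the normalizing constant of Student's density and Stirling's formula.

Let $p$ be the density of $\bar Y_k$. Then
$$\mathbb E\Big[\Xi\Big/\prod_kp(\bar Y_k)\Big]\le K!\,(2\pi/n)^{K/2}e^{O(\sqrt K)}.$$
Since $|\log p(x)|\le C(1+x^2)$, we have $\sum_k\log p(\bar Y_k)=-Kh(p)+O_P(\sqrt K)$. Markov's inequality and (3) give
$$\log|\Gamma^{\mathrm c}|\le\log K!-K\{h(p)-\tfrac12\log(2\pi e/n)\}+O_P(\sqrt K).$$
The term in braces equals $I_n$, by sufficiency of the sample mean. Any finite number of values of $K$ is covered by the trivial bound $\mathcal E\le KI_n$. ∎

### Proof of Theorem 3

Let $p_n$ be the density of $Y_k$ under (N). Then
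$$|\log p_n(y)|\le C(1+\|y\|^2),\qquad I_n=h(p_n)-\tfrac n2\log(2\pi e).\tag{4}$$
In both parts, $P^\circ$ is the law with density $p_n$.

**Part (a).** Take $W_k=\mu_k$. Then $\jmath_k$ has mean $I_n$ and, by (4), a finite variance $\omega^2$. If $\omega=0$, then $\phi_\mu^{\otimes n}=p_n$ for $G$-almost every $\mu$, which is impossible. In Lemma 1, use the threshold $KI_n-x\sqrt K-K^{1/4}$ and $u=K^{1/4}$. The central limit theorem gives the claim.

**Part (b).** We construct a model that produces almost the same data as (N), but whose data carry less information about the quantiles. Throughout, $K$ is large.

*Step 1: extrapolating between two normal densities.* Put $\delta=(64\log K)^{-1/2}$ and
$$f_u=(1-u)\phi+u\phi_\delta,\qquad-\tfrac12\le u\le\tfrac32.$$
On the window $|x|\le1/(2\delta)=4\sqrt{\log K}$ we have $\frac12\le\phi_\delta/\phi\le2$. Hence $\phi/4\le f_u\le5\phi/2$ there. Let $g_u$ be the restriction of $f_u$ to the window, normalized to be a probability density.

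Write $\|f\|_m^2=\int f^2/\phi_m$. Normal tail bounds give, uniformly in $u$ and $|m|\le2\delta$,
$$\|g_u-f_u\|_m+\int(1+x^2)|g_u-f_u|\,dx=O(K^{-2}).\tag{5}$$
From $\int\phi_{m_1}\phi_{m_2}/\phi_m=e^{(m_1-m)(m_2-m)}$ we obtain
$$\|f_u-\phi_m\|_m^2=\sum_{j\ge1}\frac{\{(1-u)(-m)^j+u(\delta-m)^j\}^2}{j!}.\tag{6}$$
For $m=u\delta$ the first term vanishes, and the sum is $O\{u^2(1-u)^2\delta^4\}$.

*Step 2: the quantile and the mean shift by different amounts.* Write the $\zeta$-quantile of $g_{1/3}$ as $z+s$, where $s=\delta/3+\eta$. At $z+\delta/3$, the distribution function of $f_{1/3}$ equals
$$\zeta+\frac{\delta^2}9\phi'(z)-\frac{\delta^3}{81}\phi''(z)+O(\delta^4).$$
Its density near $z$ is bounded above and away from zero. By (5), $|\eta|\asymp\delta^2$ if $\zeta\ne1/2$, and $|\eta|\asymp\delta^3$ if $\zeta=1/2$. In both cases (5) and (6) give
$$\|g_{1/3}-\phi_s\|_s^2=O(\delta^4).\tag{7}$$

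*Step 3: matching three moments.* For small $\varepsilon>0$, let $\pi_\varepsilon$ put masses $\varepsilon$, $p_0$ and $1-\varepsilon-p_0$ at $1/3$, $u_0$ and $u_1$. We require its first three moments to equal $1/2$.

At $\varepsilon=0$ a solution is $(p_0,u_0,u_1)=(\frac12,0,1)$. The Jacobian there has the linearly independent columns $(-1,-1,-1)$, $(\frac12,0,0)$ and $(\frac12,1,\frac32)$. The implicit function theorem gives a solution within $O(\varepsilon)$ of this point.

Since $f_u^{\otimes n}$ is a polynomial of degree $n$ in $u$,
$$\int f_u^{\otimes n}\,d\pi_\varepsilon(u)=\tfrac12(\phi^{\otimes n}+\phi_\delta^{\otimes n})\qquad(n\le3).\tag{8}$$

*Step 4: the alternative model.* Take an interval on which the density of $G$ is bounded away from zero. Let $G_0$ be uniform on its middle third, and let $G_0^x$ be the shift of $G_0$ by $x$. There is a fixed $c_0\in(0,1/3)$ such that
$$G_1=G-c_0(G_0+G_0^\delta+G_0^s)$$
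is a nonnegative measure. Generate each population as one of three types.

1. With probability $2c_0$, draw $\vartheta\sim G_0$ and $u\sim\pi_\varepsilon$ independently, and use the density $g_u(\cdot-\vartheta)$.
2. With probability $c_0$, draw $\vartheta\sim G_0$ and use $N(\vartheta+s,1)$.
3. Otherwise, draw $\vartheta$ from the normalization of $G_1$ and use $N(\vartheta,1)$.

By (5) and (8), the resulting sample density $p_n'$ satisfies
$$\int(1+\|y\|^2)|p_n'-p_n|\,dy=O(K^{-2})\qquad(n\le3).\tag{9}$$
The laws of the full data under the two models are thus within $O(1/K)$ in total variation. The case $n=2$ of (9) also gives $\mathbb E\operatorname{Var}(F)=1+O(K^{-2})$.

*Step 5: the loss of information.* Let $W$ record the type, $\vartheta$ and $u$, with one exception: it does not distinguish type 2 from type 1 with $u=1/3$. Both of these have quantile $\vartheta+s+z$, so $W$ determines the quantile. The quantile is unique and has a continuous law.

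Define a centre $m(W)$ as $\vartheta+s$ in this pooled case, $\vartheta+u\delta$ in the other type 1 cases, and $\vartheta$ for type 3. We bound $\mathrm{KL}\big(p(\cdot\mid W)\,\|\,\phi_{m(W)}^{\otimes n}\big)$ by the chi-square divergence in each case.

- For $u\in\{u_0,u_1\}$ we have $u(1-u)=O(\varepsilon)$, so (5) and (6) give $O(\varepsilon^2\delta^4+K^{-2})$.
- In the pooled case, $Y-\vartheta$ has density $(1-\varepsilon')\phi_s^{\otimes n}+\varepsilon'g_{1/3}^{\otimes n}$ with $\varepsilon'\le2\varepsilon$. By (7) the divergence is $O(\varepsilon^2\delta^4)$.
- For type 3 the divergence is zero.

Let $\mu_F$ be the mean of $F$. The type 1 populations with $u=1/3$ alone give
$$\mathbb E\{\mu_F-m(W)\}^2\ge2c_0\varepsilon\{\eta+O(K^{-2})\}^2\ge c_0\varepsilon\eta^2.$$
Put $\jmath=\log\{p(Y\mid W)/p_n(Y)\}$. Inserting $\phi_{m(W)}^{\otimes n}$ and using (4) and (9), we find
$$
\begin{aligned}
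\mathbb E\jmath&=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid W)\,\|\,\phi_{m(W)}^{\otimes n}\big)-\tfrac n2\log2\pi\\
&\qquad-\tfrac n2\big[\mathbb E\operatorname{Var}(F)+\mathbb E\{\mu_F-m(W)\}^2\big]+h(p_n)+O(K^{-2})\\
&\le I_n-\tfrac12c_0\varepsilon\eta^2+C\varepsilon^2\delta^4+O(K^{-2}).
\end{aligned}
$$
The ratio $\eta^2/\delta^4$ is bounded, so we may take $\varepsilon$ to be a sufficiently small constant multiple of it. Then $\mathbb E\jmath\le I_n-4\psi$, where $\psi=c_1\eta^4/\delta^4$ for a fixed $c_1>0$. By Step 2, $\psi\asymp\log^{-2}K$ if $\zeta\ne1/2$, and $\psi\asymp\log^{-4}K$ if $\zeta=1/2$.

*Step 6: conclusion.* The density bounds in Step 1 and (4) give $|\jmath|\le C(1+\|Y\|^2+\vartheta^2)$ almost surely. Hence $\operatorname{Var}(\jmath)=O(1)$.

A valid set covers the true ranking with probability at least $1-\alpha$ under the alternative. Apply Lemma 1 with $x=K(I_n-2\psi)$ and $u=K\psi$. By Chebyshev's inequality, under the alternative,
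$$\mathbb P\{\mathcal E(\Gamma)\le K\psi\}\le\alpha+e^{-K\psi}+O\{1/(K\psi^2)\}=\alpha+o(1).$$
By Step 4, the same bound holds under (N). ∎
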